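# Tight Finite-Time Lower Bounds for Online Learning with Gaussian Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner chooses among $K$ actions for $T$ rounds. Each choice returns a Gaussian observation of every mean payoff, with a variance that depends on the chosen and the observed action. Wu, György and Szepesvári bounded from below the regret, in a given environment, of any algorithm whose worst-case regret is at most $B$. We show that their bound can be zero when the true value is of order $\sqrt T$, and we replace it by a tight one. The new bound combines a linear program with deadlines and a one-dimensional dynamic program. For every variance matrix and horizon, and for environments away from ties and from the boundary, it is attained up to a factor $O(\log K)$ in the regret and in $B$. There is no additive term and no factor that grows with $T$. Unless P = NP, no efficiently computable bound achieves a factor $o(\log K)$ in the regret.

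## 1 Introduction

In many sequential decision problems, trying one action also tells the learner something about the others. Feedback graphs [2, 3] describe the case where such information is either present or absent. Wu, György and Szepesvári [1] let its quality vary: playing $j$ reveals the mean payoff of $i$ in Gaussian noise of variance $\sigma_{ji}^2$. Their main theorem is a finite-time lower bound on $R^*(\theta,B)$, the least regret in environment $\theta$ among algorithms whose regret is at most $B$ in every environment. They matched its asymptotic and minimax consequences on feedback graphs, but not the finite-time bound itself.

Later work has advanced in several directions. Atsidakou et al. [5] matched the asymptotic bound of Graves and Lai [4], up to a constant, for arbitrary variances. Wagenmaker and Foster [6] proved general finite-time guarantees whose leading term is the asymptotic one. Kocák and Carpentier [7] found the minimax regret of graphs with self-loops at every horizon, up to logarithmic factors. Closest to our question, Marinov, Mohri and Zimmert [8] showed that finite-time regret on undirected graphs can exceed the asymptotic rate by a power of $K$. Their lower bound concerns the worst environment in a neighbourhood, and their upper bound has gap-dependent logarithms and an additive term polynomial in $K$. For ordinary bandits, see [9] for finite-time lower bounds and [10] for trade-offs between worst-case guarantees. In statistics, doing well at one point under a maximum-risk constraint goes back to [11, 12]. To our knowledge, none of these results determines $R^*(\theta,B)$ with side observations.

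In this paper we define an efficiently computable quantity $\beta(\theta,B)$ and prove

$$
\frac{R^*(\theta,\,CB\log K)}{C\log K}\;\le\;\beta(\theta,B)\;\le\;R^*(\theta,\,\gamma B/100). \tag{1}
$$

Here $C$ is universal, and $\gamma$ measures how far the two best means are from the ends of their range. The first inequality requires that the smallest gap is at least $B/(KT)$ and that $B\log(eK)$ exceeds the minimax regret. The variances are arbitrary and may depend on $T$.

Section 2 fixes the setting. Section 3 gives the lower bound and compares it with that of [1]. Section 4 gives the matching algorithm and shows that the factor $\log K$ in the regret is optimal among efficiently computable bounds. It also shows that, for noise at least as large as the range of the means, this factor becomes a constant if $B$ is relaxed by a small power of $K$. Section 5 lists open problems, and the appendices contain the proofs.

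## 2 Problem Formulation

There are $K\ge2$ actions and a known horizon $T$. An environment is a vector $\lambda\in\Theta=[0,D]^K$ of mean payoffs. In round $s$ the learner, who may randomize, plays an action $i_s$. If $i_s=j$, it observes an independent $\mathcal N(\lambda_i,\sigma_{ji}^2)$ variable for each $i$. The numbers $\sigma_{ji}\in(0,\infty]$ are known, and $\sigma_{ji}=\infty$ means that nothing is observed.

With gaps $d_j(\lambda)=\max_i\lambda_i-\lambda_j$, the regret is $R_T(\lambda)=\mathbb E_\lambda\sum_{s\le T}d_{i_s}(\lambda)$. We study

$$
R^*(\theta,B)=\inf\Big\{R_T(\theta):\ \sup_{\lambda\in\Theta}R_T(\lambda)\le B\Big\},
$$

where the infimum is over algorithms and $\inf\emptyset=\infty$. We call $B$ the *budget*. It is *attainable* if some algorithm meets the constraint.

### 2.1 Notation

Fix $\theta\in\Theta$ and label the actions so that $\theta_1\ge\dots\ge\theta_K$. Put

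$$
d_j=d_j(\theta),\qquad g_i=\max\{d_i,d_2\},\qquad a_{ji}=\sigma_{ji}^{-2},\qquad \gamma=\frac{\min\{D-\theta_1,\ \theta_2\}}{D}.
$$

We call $a_{ji}$ a *precision*. Let $N_j(t)$ count the plays of $j$ in the first $t$ rounds. The letter $C$ denotes universal constants that may change between occurrences.

Throughout, $D\le B\le TD/2$. This covers the meaningful range up to a factor of two, since budgets below $D/2$ are unattainable and budgets above $TD$ impose no constraint. The *checkpoints* $\mathcal T$ are the powers of two in $[B/D,T]$. The smallest is less than $2B/D$. The largest, $\bar t$, exceeds $T/2$. For $t\in\mathcal T$ define

$$
\epsilon_i(t)=\max\Big\{g_i,\frac Bt\Big\},\qquad h_i(t)=1+\log\frac{t\,\epsilon_i(t)}{B},\qquad m_i(t)=\frac{h_i(t)}{\epsilon_i(t)^2}.
$$

Note that $\epsilon_i(t)\le D$ and $h_i(t)\ge1$.

## 3 Lower Bounds

We first recall the bound to be improved. Let $I_j(\theta,\lambda)=\sum_i a_{ji}(\theta_i-\lambda_i)^2/2$. Consider a distribution $q$, with mean $c$, on the possible values of $N(T)$. Call it admissible if for every $\lambda\in\Theta$ there is another such distribution $q'$, with mean $c'$, satisfying

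$$
\mathrm{KL}(q\,\|\,q')\le\sum_jc_jI_j(\theta,\lambda),\qquad \langle c',d(\lambda)\rangle\le B .
$$

Theorem 1 of [1] states that $R^*(\theta,B)\ge b(\theta,B)$, the infimum of $\langle c,d\rangle$ over admissible $q$.

This bound misses three effects. Information that arrives late cannot prevent earlier regret. A very precise observation is of little use if it is made only rarely. Finally, data drawn from $\theta$ sometimes resemble another environment, and the learner must pay to respond to them.

### 3.1 A Tight Finite Time Lower Bound

The first two effects lead to a linear program. Let $\ell=\ell(\theta,B)$ be the minimum of $\langle c(\bar t),d\rangle$ over coordinatewise nondecreasing maps $c:\mathcal T\to[0,\infty)^K$ such that

$$
\|c(t)\|_1\le t,\qquad \sum_j c_j(t)\min\Big\{1,\frac{a_{ji}}{m_i(t)}\Big\}\ge\frac1{16}\qquad\text{for all } i \text{ and } t\in\mathcal T. \tag{2}
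$$

If (2) is infeasible, set $\ell=\infty$. The constraints ask for precision of order $m_i(t)$ about action $i$ by the deadline $t$.

For the third effect, fix $i$ and $t$. For a sequence of actions $\mathbf j=(j_1,\dots,j_n)$ and $z\ge0$, let

$$
F_{i,t}(\mathbf j,z)=\sum_{s=1}^n d_{j_s}e^{-w_{s-1}}+z\,e^{-w_n},\qquad w_s=4\epsilon_i(t)^2\sum_{r\le s}a_{j_ri}.
$$

Informally, $e^{-w_s}$ is the chance that a false suspicion about $i$ survives $s$ plays, and $z$ is the cost of acting on it. Define

$$
\varphi=\varphi(\theta,B)=\max_{i,\ t\in\mathcal T}\ \min_{\mathbf j\in[K]^t}F_{i,t}(\mathbf j,\,tg_i),\qquad \beta(\theta,B)=\max\{\ell,\ \varphi/13\}.
$$

The inner minimum is the $t$-th iterate of the map $z\mapsto\min_j\{d_j+ze^{-4\epsilon_i(t)^2a_{ji}}\}$, started at $tg_i$. So $\varphi$ takes $O(K^2T)$ arithmetic operations to compute, while (2) has $O(K\log T)$ variables and constraints.

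**Theorem 1.** *For every variance matrix and every $\theta\in\Theta$, an algorithm with $\sup_\lambda R_T(\lambda)\le\gamma B/100$ satisfies $R_T(\theta)\ge\beta(\theta,B)$.*

### 3.2 Comparison to Earlier Bounds

Fix the variances and an environment with $d_2>0$, and let $B=T^p$ with $0<p<1$. The last checkpoint requires $\sum_jc_j(\bar t)a_{ji}\ge(1-p-o(1))\log T/(16g_i^2)$. Up to the factor $(1-p)/32$, these are the constraints of the asymptotic bound in [1, 5].

When the problem is allowed to depend on $T$, the new bound can be much larger than $b$.

**Proposition 2.** *Let $K=2$, $D=1$ and $\theta=(\frac12,\frac12-g)$. Let $\sigma_{12}^2=v$, with all other variances equal to one. Fix $C_0\ge1$ and let $B_0=C_0\sqrt T$. In both cases below, $b(\theta,B_0)=0$ for all large $T$.*

1. *If $v=1$ and $g=T^{-1/2}$, Theorem 1 gives $R^*(\theta,B_0)=\Omega(\sqrt T)$.*
2. *If $v=T^{3\alpha}$ and $g=T^{-1/2+2\alpha}$ with $0<\alpha<1/4$, Theorem 1 gives $R^*(\theta,B_0)=\Omega(T^{1/2-2\alpha}\log T)$.*

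The first case comes from $\varphi$, and the second from a deadline well before round $T$. The budget $B_0$ is attainable for large $C_0$, because two-armed Gaussian bandits have minimax regret $O(\sqrt T)$ [13, Theorem 9.1].

**Remark 3.** The bound also measures exponentially small regret. Suppose that all $\sigma_{ji}=\sigma$, that $d_2\ge B/T$, and that $k=Bd_2/\sigma^2\ge1$. Then $\ell=0$ and $\frac12Be^{-8k}\le\varphi\le Be^{-4k}$.

## 4 Upper Bounds

### 4.1 A Matching Algorithm

To show that Theorem 1 is tight at $\theta$, we need an algorithm that has small regret at $\theta$ and respects the budget everywhere. Ours receives $\theta$ as a guess and tests it at the checkpoints. When a test fails, it examines the suspicious action separately. It then either starts over or switches to a default algorithm $\pi_0$.

Several ingredients are familiar. Testing a guess and falling back on a safe algorithm appears in [14], and verification with restarts in [15, 16]. We also use a one-sided version of Wald's sequential test [17], randomized rounding [18], and the precision-weighted means of [5].

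The parameters are $\delta\in(0,1]$ and $\kappa\in[1,K]$. **We require $\kappa=1$ unless $\sigma_{ji}\ge D$ for all $i,j$.** Put $Q=2^{13}$ and

$$
A=\frac{\log(eK)}{\log(e\kappa)},\qquad \mathcal T_\kappa=\{t\in\mathcal T:t\ge\kappa B/D\},
$$

$$
\eta_i(t)=\max\Big\{g_i,\frac{\kappa B}t\Big\},\qquad \rho_i(t)=\frac{t\,\eta_i(t)}{\kappa B}\ge1 .
$$

The following two lemmas turn the two parts of $\beta$ into sequences of plays.

**Lemma 4.** *If $\ell<\infty$ and $\mathcal T_\kappa\neq\emptyset$, there is a nondecreasing map $M:\mathcal T_\kappa\to\mathbb Z_{\ge0}^K$ with the following properties, where $p_i(t)=\eta_i(t)^2\sum_jM_j(t)a_{ji}$:*

- *(a) $\langle M(\bar t),d\rangle\le CA\ell$, and $\|M(t)\|_1\le CAt$ for all $t$;*
- *(b) $p_i(t)\ge Q\log(eK\rho_i(t))$ for all $i,t$;*
- *(c) $\sum_{i,t}2e^{-p_i(t)/128}\le1/4$.*

**Lemma 5.** *If $\ell<\infty$, then for every $i$ and $t\in\mathcal T$ there is a sequence $\mathbf j$ of length $n\le Ct\log(e/\delta)$ with $\sum_sd_{j_s}\le2B$ and*

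$$
F_{i,t}(\mathbf j,B)\le C\big(\beta(\theta,B)+\delta B\,\mathbb I\{Td_2<\delta B\}\big).
$$

**Algorithm 1** (stopped after $T$ rounds)

1. If $\ell>B$, run $\pi_0$ throughout. Otherwise, if $\mathcal T_\kappa=\emptyset$, play action 1 throughout.
2. Start an *episode* and discard all earlier data. For $t\in\mathcal T_\kappa$ in increasing order:
   - Extend the play counts of this episode to $M(t)$.
   - For each $i$, compute the precision-weighted mean $\hat\theta_i(t)$ of its observations.
   - If $|\hat\theta_i(t)-\theta_i|>\eta_i(t)/4$ for some $i$, raise an *alarm*: fix such an $i$, let $\xi$ be the sign of $\hat\theta_i(t)-\theta_i$, and go to step 4.
3. If there was no alarm, play action 1 in all remaining rounds.
4. Take the sequence $\mathbf j$ of Lemma 5 for $(i,t)$. Set $\eta=\eta_i(t)$ and $Z=0$. For $s=1,\dots,n$:
   - Play a block of $Q$ rounds of action $j_s$. For each observation $X$ of action $i$, add $\eta\,a_{j_si}\big(\eta/16-\xi(X-\theta_i)\big)$ to $Z$.
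   - If $Z\ge12$, return to step 2.
5. Run a fresh copy of $\pi_0$ in all remaining rounds.

The guess need not be exact. Let $U=\{\lambda\in\Theta:|\lambda_i-\theta_i|\le g_i/32\text{ for all }i\}$.

**Theorem 6.** *Suppose that $\pi_0$ has worst-case regret at most $AB$. For every $\theta\in\Theta$, Algorithm 1 satisfies*

$$
\sup_{\lambda\in\Theta}R_T(\lambda)\le C\kappa B\big(A+\log(1/\delta)\big),
$$

$$
\sup_{\lambda\in U}R_T(\lambda)\le CA\big(\beta(\theta,B)+\delta B\,\mathbb I\{Td_2<\delta B\}\big).
$$

Taking $\delta=1/K$, with $\kappa=1$ or $\kappa=K^{\alpha/2}$, gives the next result. Its first part and Theorem 1 together prove (1).

**Corollary 7.** *Let $d_2\ge B/(KT)$.*

1. *If $B\log(eK)$ is attainable, then $R^*(\theta,CB\log K)\le C\log K\cdot\beta(\theta,B)$.*
2. *If $B$ is attainable and all $\sigma_{ji}\ge D$, then $R^*(\theta,CK^\alpha B/\alpha)\le C\beta(\theta,B)/\alpha$ for every $\alpha\in(0,1]$.*

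For $0<d_2<B/(KT)$, the choice $\delta=Td_2/B$ gives the regret bound of part 1 with budget $CB\log(B/(Td_2))$. Only exact ties force us to keep the additive term.

**Remark 8.** No single algorithm can match $\beta$ in all environments. With $K=2$, the first round alone costs at least $d_2/2$ at $\theta$ or at its transposition, whereas $\beta$ can be exponentially small by Remark 3.

### 4.2 Necessity of the Logarithmic Factor

The factor $\log K$ in the regret cannot be reduced efficiently, even with far more slack in the budget than (1) uses.

**Theorem 9.** *There is a constant $c_0>0$ such that, unless P = NP, no quantity $f$ computable in time polynomial in $T$ and the input length always satisfies*

$$
\frac{R^*(\theta,KB)}{c_0\log K}\le f\le R^*(\theta,B/K).
$$

*This holds already for instances in which all finite variances are equal, $\gamma=1/3$, $d_2\ge B/T$, and $B/K$ is attainable.*

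The reduction uses small variances. With unit variances, the next result shows that the factor $A$ in Theorem 6 has the right order for $\beta$ when $\kappa\ge\log K$.

**Proposition 10.** *Let $K\ge20$ and $\kappa\ge2$. There is an instance with $D=1$, $\sigma_{ji}\in\{1,\infty\}$, $\gamma\ge1/4$, $d_2\ge B/T$ and $B$ attainable, for which*

$$
R^*(\theta,\kappa B)\ge\frac{\log K}{C\log\kappa}\,\beta(\theta,B)>0 .
$$

## 5 Conclusions and Open Problems

We have determined the least regret in a given environment under a worst-case budget, up to $O(\log K)$ in both quantities, for arbitrary variances and horizons.

Some cases remain open. The budgets in (1) differ by an extra factor $1/\gamma$, so the result is not tight when the best means approach the boundary of $[0,D]$. Alternatives that move several coordinates seem necessary there. We do not know the exact price of ties, or whether the factor $\log K$ in the budget is needed. When all $\sigma_{ji}\ge D$, Theorem 9 does not apply, and a bound based on mixtures of alternatives might be tight up to constants in both quantities.

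## A Proofs for Section 3

We repeatedly use Ville's inequality: a nonnegative supermartingale started at one ever reaches the level $u$ with probability at most $1/u$.

### A.1 Proof of Theorem 1

Fix an algorithm as in the theorem. Its worst-case regret is positive, so $\gamma>0$. Fix $i$ and $t\in\mathcal T$, write $\epsilon,h,m$ for $\epsilon_i(t),h_i(t),m_i(t)$, and let $x=\gamma\epsilon$. By the definition of $\gamma$, we have $\theta_1+x\le D$ and $\theta_2-x\ge0$.

Each alternative $\lambda$ below differs from $\theta$ only in coordinate $i$, by an amount $\Delta$ with $|\Delta|\le g_i+x\le2\epsilon$. Let $\mathcal F_s$ be generated by the algorithm's random seed and the first $s$ rounds. Let $L_s$ be the log-likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_\theta$ on $\mathcal F_s$, and let $V_s=\Delta^2\sum_{r\le s}a_{i_ri}$.

Given $\mathcal F_{s-1}$, the increment of $L$ is Gaussian with variance $v=V_s-V_{s-1}$. Its mean is $v/2$ under $\lambda$ and $-v/2$ under $\theta$. Hence

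$$
e^{L_s-V_s}\text{ is a }\mathbb P_\lambda\text{-martingale},\qquad e^{-L_s-V_s}\text{ is a }\mathbb P_\theta\text{-martingale}. \tag{3}
$$

If $\sum_{s\le t}d_{i_s}(\lambda)\ge tx/2$ on an event $E$, then the budget and Markov's inequality give

$$
\mathbb P_\lambda(E)\le\frac{B}{50t\epsilon}=\frac{e^{1-h}}{50}\le\frac1{50}. \tag{4}
$$

**The bound $R_T(\theta)\ge\ell$.** Choose $E$ and $\lambda$ as follows.

- If $\mathbb P_\theta(N_i(t)\le t/2)\ge1/2$, let $E=\{N_i(t)\le t/2\}$ and $\lambda_i=\theta_1+x$. Every other action then has gap at least $x$.
- Otherwise, let $E=\{N_i(t)>t/2\}$ and $\lambda_i=\min\{\theta_i,\theta_2-x\}$. One of actions 1 and 2 is different from $i$ and has mean at least $\theta_2$, so $i$ has gap at least $x$.

In both cases $\mathbb P_\theta(E)\ge1/2$ and (4) holds. We apply the Cauchy–Schwarz inequality, as in [19], and then (3):

$$
\mathbb P_\theta(E,\,V_t\le h)^2\le\mathbb E_\theta\big[\mathbb I_Ee^{L_t}\big]\,\mathbb E_\theta\big[\mathbb I\{V_t\le h\}e^{-L_t}\big]\le\mathbb P_\lambda(E)\,e^h\le\frac e{50}<\frac1{16}.
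$$

Thus $\mathbb P_\theta(V_t>h)\ge1/4$. On this event $\sum_jN_j(t)a_{ji}>m/4$, and therefore

$$
\sum_jN_j(t)\min\{1,a_{ji}/m\}\ge\min\Big\{1,\ \sum_jN_j(t)a_{ji}/m\Big\}\ge\frac14 .
$$

Taking expectations shows that $c(t)=\mathbb E_\theta N(t)$ satisfies (2). Its objective value is at most $R_T(\theta)$.

**The bound $R_T(\theta)\ge\varphi/13$.** If $i\ne1$, let $\lambda_i=\theta_1+x$ and $E=\{N_i(t)>t/2\}$. If $i=1$, let $\lambda_1=\theta_2-x$ and $E=\{N_1(t)\le t/2\}$.

On $E$ we have $\sum_{s\le t}d_{i_s}\ge tg_i/2$, so $tg_i\,\mathbb P_\theta(E)\le2R_T(\theta)$. Inequality (4) applies to the complement of $E$, so $\mathbb P_\lambda(E)\ge0.98$. Put

$$
Y=\sum_{s=1}^td_{i_s}e^{-L_{s-1}}+tg_i\,\mathbb I_E\,e^{-L_t}.
$$

Since $i_s$ is $\mathcal F_{s-1}$-measurable, changing measure in each term gives

$$
\mathbb E_\lambda Y=\mathbb E_\theta\sum_{s\le t}d_{i_s}+tg_i\,\mathbb P_\theta(E)\le3R_T(\theta).
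$$

By (3) and Ville's inequality, with $\mathbb P_\lambda$-probability at least $1/2$ we have $e^{-L_s}\ge e^{-V_s}/2$ for all $s$. Also, $V_s$ is at most the number $w_s$ associated with the sequence $(i_1,\dots,i_t)$. So with $\mathbb P_\lambda$-probability at least $0.48$,

$$
Y\ge\tfrac12\min_{\mathbf j\in[K]^t}F_{i,t}(\mathbf j,tg_i).
$$

Maximizing over $i$ and $t$ gives $R_T(\theta)\ge0.08\,\varphi\ge\varphi/13$. ∎

### A.2 Proofs of Proposition 2 and Remark 3

*Proof of Proposition 2.* Let $q$ be the point mass at $(T,0)$. If action 1 is optimal under $\lambda$, take $q'=q$. Otherwise let $y=\lambda_2-\lambda_1>0$, so that $I_1=I_1(\theta,\lambda)\ge(g+y)^2/(4v)$. Let $q'$ put mass $e^{-TI_1}$ on $(T,0)$ and the rest on $(0,T)$. Then $\mathrm{KL}(q\|q')=TI_1$, and the regret of $q'$ is at most

$$
Ty\exp\big(-T(g+y)^2/(4v)\big).
$$

In case 1 this is at most $\sqrt T\sup_{u>0}ue^{-u^2/4}\le\sqrt T$. In case 2 it is at most $Te^{-T^\alpha/4}$. So $q$ is admissible for large $T$, and $b(\theta,B_0)=0$.

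For large $T$ we have $\gamma\ge1/4$, so Theorem 1 applies with $B=400B_0$. In case 1 the terminal term of $F_{2,\bar t}$ gives

$$
\varphi\ge\bar tg\,e^{-4B^2/\bar t}\ge\tfrac12\sqrt T\,e^{-8B^2/T},
$$

and $B^2/T$ is a constant.

In case 2, take the checkpoint $t\in(T^{1-\alpha}/64,\,T^{1-\alpha}/32]$. Then $\epsilon_2(t)=g$ and $h_2(t)=\alpha\log T-O(1)$. Action 1 contributes at most $tg^2/v\le1/32$ to constraint (2) for $i=2$. Hence $c_2(t)\ge m_2(t)/32$, and $\ell\ge h_2(t)/(32g)$. ∎

*Proof of Remark 3.* Put $u=t\epsilon_i(t)/B\ge1$. Then $h_i(t)\le u$ and $t\epsilon_i(t)^2/\sigma^2\ge uk$. So playing only action 1 satisfies (2), and $\ell=0$. The inner minimum in $\varphi$ equals $tg_ie^{-4t\epsilon_i(t)^2/\sigma^2}$, which is at most $Bue^{-4uk}\le Be^{-4k}$. For $i=2$ and a checkpoint within a factor of two of $B/d_2$, it is at least $\frac12Be^{-8k}$. ∎

## B Proofs for Section 4.1

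We use the elementary inequality

$$
hy^2\ge h+\log y\qquad(h,y\ge1). \tag{5}
$$

### B.1 Proof of Lemma 4

All checkpoints in this proof belong to $\mathcal T_\kappa$.

**Rounding.** Let $c$ be optimal in (2), and put $\mu=128A$ and $\Lambda=\log(eK)$. Take independent unit-rate Poisson processes $\Pi_j$, and set $M^0_j(t)=\Pi_j(\mu c_j(t))$. For a set $J$ of actions, write $M^0(J,t)$ and $c(J,t)$ for the sums over $j\in J$.

Since $1-1/e\ge1/2$, the process $\exp(\mu c(J,t)/2-M^0(J,t))$ is a supermartingale in $t$, started at one before the first checkpoint. So, except with probability $e^{-3\Lambda}$,

$$
M^0(J,t)\ge\tfrac\mu2\,c(J,t)-3\Lambda\qquad\text{for all }t. \tag{6}
$$

There are at most $K^2$ distinct nonempty sets $J_{i,u}=\{j:a_{ji}>u\}$. Thus (6) holds for all of them except with probability $e^{-3}$.

By Markov's inequality, $\langle M^0(\bar t),d\rangle\le4\mu\ell$ except with probability $1/4$. By a Chernoff bound, $\|M^0(t)\|_1\le3\mu t$ except with probability $e^{-\mu t}$. These failure probabilities, summed also over $t$, total less than one. Fix an outcome for which all the bounds hold.

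Fix $i$ and $t$, and drop them from the notation. By (5),

$$
m\eta^2=h(\eta/\epsilon)^2\ge h+\log(\eta/\epsilon)=\log(e\kappa\rho). \tag{7}
$$

Let $\bar m=\min\{m,\max_ja_{ji}\}$. We claim that $\bar m\le m/\log(e\kappa)$. This is immediate for $\kappa=1$. Otherwise $\bar m\le D^{-2}\le\eta^{-2}$, and the claim follows from (7).

Integrate (6) for $J=J_{i,u}$ over $u\in(0,\bar m)$, and use (2):

$$
\sum_jM^0_j(t)a_{ji}\ge\frac\mu2\sum_jc_j(t)\min\{a_{ji},m\}-3\Lambda\bar m\ge4Am-3Am=Am .
$$

Together with (7) and $A\ge1$, this gives

$$
\eta_i(t)^2\sum_jM^0_j(t)a_{ji}\ge\log(eK\rho_i(t)). \tag{8}
$$

**Moving plays earlier.** A union bound based on (8) alone would depend on the number of checkpoints. To avoid this, define

$$
M_j(t)=Q\max_{t'\ge t}\big\lfloor(t/t')^{3/2}M^0_j(t')\big\rfloor .
$$

The map $M$ is nondecreasing, because $M^0$ is. It satisfies $M\ge QM^0$, which gives (b). Moreover, $M(\bar t)=QM^0(\bar t)$ and $\|M(t)\|_1\le3Q\mu t\sum_{k\ge0}2^{-k/2}$, which gives (a).

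For (c), fix $i$ and put $y(t)=p_i(t)/Q$. We must sum $e^{-64y(t)}$ over $t$.

Along the checkpoints with $tg_i>\kappa B$, the number $\rho_i(t)$ doubles at each step. By (b), they contribute at most $2(eK)^{-64}$.

At the other checkpoints $\eta_i(t)=\kappa B/t$. By (8), each of them can be assigned an action $j$ with $\eta_i(t)^2M^0_j(t)a_{ji}\ge1/K$. In particular $M^0_j(t)\ge1$. Let $t^*$ be the last checkpoint assigned to $j$. Since $\max\{1,\lfloor u\rfloor\}\ge u/2$, every $t$ assigned to $j$ satisfies

$$
y(t)\ge\eta_i(t)^2\cdot\tfrac12(t/t^*)^{3/2}M^0_j(t^*)\,a_{ji}\ge\frac{(t^*/t)^{1/2}}{2K}.
$$

Summing the geometric series for each of the $K$ actions gives $\sum1/y(t)\le7K^2$ over these checkpoints. By (b), $e^{-64y(t)}\le(eK)^{-63}/y(t)$. So the sum in (c) is at most $2K\cdot9K^2(eK)^{-63}<1/4$. ∎

### B.2 Proof of Lemma 5

We first find an action that is both cheap and informative about $i$. Let $\bar g=\max\{g_i,B/T\}$. Since $B/\bar g\in[B/D,T]$, some checkpoint $\tau$ is within a factor of two of $B/\bar g$. Then $m_i(\tau)\ge1/(4\bar g^2)$.

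With $q_j=\min\{1,\bar g^2a_{ji}\}$, an optimal solution of (2) therefore satisfies

$$
\sum_jc_j(\tau)q_j\ge\frac1{64},\qquad \|c(\tau)\|_1\le\tau,\qquad\langle c(\tau),d\rangle\le\ell .
$$

Actions with $q_j<1/(256\tau)$ contribute at most $1/256$ to the first sum. So do actions with $d_j>256\ell q_j$, which contribute nothing when $\ell=0$. Hence some action $k$ has

$$
q_k\ge\frac{\bar g}{512B},\qquad d_k\le256\,\ell\,q_k .
$$

Write $\epsilon=\epsilon_i(t)$ and $r=\epsilon/\bar g\ge1$. One play of $k$ increases $w$ by $u=4\epsilon^2a_{ki}$, where

$$
u\ge4q_k,\qquad 128\,tu\ge\frac{t\epsilon^2}{B\bar g}\ge r .
$$

Start with a sequence of length $t$ that minimizes $F_{i,t}(\cdot,tg_i)$, and append $128t\lceil\log(e/\delta)\rceil$ plays of $k$. The appended plays add at most $d_k/(1-e^{-u})\le2d_k/q_k\le512\ell$ to the discounted sum. They increase $w$ by at least $r\log(e/\delta)\ge\log(r/\delta)$. Thus

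$$
Be^{-w_n}\le\frac{\delta B}{r}\,e^{-w_t}\le\delta\min\{B,t\bar g\}\,e^{-w_t}.
$$

This is always at most $\delta B$. If $Td_2\ge\delta B$, then $\delta\bar g\le g_i$, so it is also at most $tg_ie^{-w_t}$. Therefore

$$
F_{i,t}(\mathbf j,B)\le\varphi+512\ell+\delta B\,\mathbb I\{Td_2<\delta B\}.
$$

Finally, if $\sum_sd_{j_s}>B$, cut the sequence at the first index $n'$ at which the partial sum exceeds $B$. That sum is at most $B+D\le2B$. Since $Be^{-w_{n'}}\le\sum_{s\le n'}d_{j_s}e^{-w_{s-1}}$, the cut at most doubles $F_{i,t}(\mathbf j,B)$. ∎

### B.3 Proof of Theorem 6

Fix the true environment $\lambda$. Let $x$ be the largest value of $|\lambda_i-\theta_i|$ among actions with $|\lambda_i-\theta_i|>g_i/2$, and let $x=0$ if there is no such action.

For $i\ne1$ we have $g_1\le g_i=d_i$, so $|\lambda_1-\lambda_i-d_i|\le d_i+2x$. Thus $-2x\le\lambda_1-\lambda_i\le2d_i+2x$ for all $i$, and

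$$
d_j(\lambda)\le2d_j+4x\qquad\text{for all }j. \tag{9}
$$

Note that $x=0$ on $U$.

Consider first the two cases in step 1. If $\ell>B$, the regret is at most $AB\le A\ell$, which gives both claims. If $\mathcal T_\kappa=\emptyset$, then $TD<2\kappa B$, and action 1 is optimal on $U$ by (9). Again both claims hold. We may therefore assume $\ell\le B$ and $\mathcal T_\kappa\ne\emptyset$.

Ignore the horizon, and let steps 3 and 5 last $T$ rounds each. The actual algorithm is an initial segment of this process, so this can only increase the regret. We count steps 3–5 as part of the episode that leads to them. Episodes are then independent repetitions of one experiment.

**An episode restarts with probability at most $1/2$.** Imagine that the observations for the whole schedule $M$ are drawn in advance. Then $\hat\theta_i(t)$ is Gaussian with mean $\lambda_i$ and variance $\eta_i(t)^2/p_i(t)$. By Lemma 4(c), with probability at least $3/4$ we have $|\hat\theta_i(t)-\lambda_i|\le\eta_i(t)/8$ for all $i,t$. On that event any alarm satisfies

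$$
\xi(\lambda_i-\theta_i)\ge\eta/8. \tag{10}
$$

Condition on the history up to an alarm. In step 4, a play of $j$ adds to $Z$ an independent Gaussian variable with

$$
\text{variance } v=\eta^2a_{ji}\quad\text{and mean }v\Big(\frac1{16}-\frac{\xi(\lambda_i-\theta_i)}{\eta}\Big). \tag{11}
$$

Under (10) the mean is at most $-v/16$, so $e^{Z/8}$ is a supermartingale. Then $Z$ reaches 12 with probability at most $e^{-3/2}<1/4$. The total restart probability is therefore at most $1/4+1/4$. It follows that $R_T(\lambda)$ is at most twice the expected regret of one episode.

**Regret on $U$.** By (9) and Lemma 4(a), step 2 costs at most $CA\ell$, and step 3 costs nothing.

Condition on an alarm for $(i,t)$. Since $|\lambda_i-\theta_i|\le\eta/32$, the mean in (11) is at least $v/32$. Each play therefore multiplies $\mathbb Ee^{-Z/32}$ by at most $e^{-v/2048}$. Since $\eta\ge\epsilon_i(t)$, the first $s$ blocks have total variance at least $Qw_s/4=2048w_s$. By Markov's inequality, the probability of not having restarted after $s$ blocks is at most $e^{12/32}e^{-w_s}\le2e^{-w_s}$.

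The conditional expected regret of steps 4 and 5 is thus at most

$$
4Q\sum_sd_{j_s}e^{-w_{s-1}}+2ABe^{-w_n}\le CA\,F_{i,t}(\mathbf j,B).
$$

Lemma 5 now gives the second claim.

**Regret on $\Theta$.** Let $\tau$ be the last checkpoint inspected in the episode. By Lemmas 4 and 5 and $T<2\bar t$, steps 2–4 last at most $C(A+\log(1/\delta))\tau$ rounds. The sum of $d_{i_s}$ over these rounds is at most $CA\ell+2QB\le CAB$. Step 5 has expected regret at most $AB$. By (9), the expected regret of an episode is at most

$$
CAB+C\big(A+\log(1/\delta)\big)\,x\,\mathbb E_\lambda\tau .
$$

It remains to show that $x\,\mathbb E_\lambda\tau\le10\kappa B$. This is clear if $2x\bar t<\kappa B$. Otherwise, let $t_0$ be the first checkpoint in $\mathcal T_\kappa$ with $2xt_0\ge\kappa B$. Then $xt_0\le2\kappa B$. Indeed, either $t_0/2$ is in $\mathcal T_\kappa$ and fails the condition, or $t_0<2\kappa B/D$, while $x\le D$.

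Let $i$ attain $x$. For $t\ge t_0$ we have $y:=2x/\eta_i(t)\ge1$. Passing checkpoint $t$ without an alarm requires $\hat\theta_i(t)$ to err by at least $x-\eta_i(t)/4\ge x/2$ in the direction of $\theta_i$. This has probability at most $\exp(-p_i(t)y^2/32)$. By Lemma 4(b) and (5),

$$
p_i(t)y^2\ge Q\log(\rho_i(t)y)=Q\log\frac{2xt}{\kappa B}\ge Q\log\frac t{t_0}.
$$

So the probability of passing checkpoint $t$ is at most $(t_0/t)^2$. Summing over checkpoints,

$$
\mathbb E_\lambda\tau\le t_0+\sum_{t\ge t_0}2t\,(t_0/t)^2\le5t_0 ,
$$

which completes the proof. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 9

We use the following result [20, Corollary 1.5]: for every $\alpha>0$, it is NP-hard to approximate the optimum of set cover within a factor $(1-\alpha)\log n$, where $n$ is the size of the instance.

Take a set cover instance with optimum $k^*\ge1$. Create action 1, one action for each set, and one action for each element. Action 1 observes itself and all set actions. Each set action observes the actions of its elements. Element actions observe nothing. Let

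$$
D=1,\qquad \theta=(\tfrac23,\tfrac13,\dots,\tfrac13),\qquad B=2K^2,\qquad T=13K^4,
$$

and let every observation have standard deviation $\sigma=1/(4KT)$.

Consider the algorithm that plays action 1 and each set of a minimum cover once. It keeps one observation of every action and commits to the action with the largest one. The expected gap of that action is at most $2K\sigma=1/(2T)$. So the worst-case regret is at most $K+1/2\le B/K$, and the regret at $\theta$ is at most $k^*/3+1/2$. Hence $R^*(\theta,B/K)\le k^*$.

Conversely, suppose that an algorithm has $R_T(\theta)<k^*/6$. With probability at least $1/2$ it makes fewer than $k^*$ plays of actions other than 1, and then some element is never observed. So for some element $i$, the event that $i$ is never observed and $N_1(T)\ge T-K$ has probability at least $1/(2K)$. This probability does not change when $\theta_i$ is raised to 1. In the resulting environment the regret is at least $(T-K)/(6K)>KB$. Hence $R^*(\theta,KB)\ge k^*/6$.

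A quantity $f$ as in the theorem would satisfy $k^*/(6c_0\log K)\le f\le k^*$. Since $K$ and $T$ are polynomial in $n$, for small enough $c_0$ this implies P = NP. ∎

### C.2 Proof of Proposition 10

Take $T$ large compared with $K$ and $\kappa$. Let $B=T^{3/4}$, $g=4\kappa B/T$ and

$$
\theta=(\tfrac12,\ \tfrac12-g,\ \dots,\ \tfrac12-g,\ 0).
$$

Action $K$ observes every action with unit variance, and no other action observes anything. Playing $K$ for $\lceil T^{2/3}\rceil$ rounds and then committing to the empirically best action has worst-case regret $O(KT^{2/3})$. So $B$ is attainable.

We have $1\le m_i(t)\le t^2/B^2\le t$, and $m_i(t)\le\log(4e\kappa)/g^2$ for large $T$. Thus $c_K(t)=\max_{i,\,t'\le t}m_i(t')$, with all other coordinates zero, is feasible in (2). Every feasible solution must use action $K$, so $0<\ell\le\log(4e\kappa)/g^2$. The constant sequence $(K,\dots,K)$ gives $\varphi\le g^{-2}+Te^{-4B^2/T}$. Hence $0<\beta(\theta,B)\le C\log\kappa/g^2$.

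Let $n=\lfloor\log K/(8g^2)\rfloor$, and suppose that an algorithm has $R_T(\theta)<n/20$. By Markov's inequality, for large $T$ the event

$$
E=\{N_K(T)\le n,\ N_1(T)\ge T/2\}
$$

has $\mathbb P_\theta(E)\ge0.8$. This event is determined by the random seed and the first $n$ observation vectors of action $K$.

For $1<i<K$, let $\lambda^{(i)}$ be obtained by raising $\theta_i$ by $2g$. Under $\theta$, the likelihood ratios of these environments on the first $n$ vectors are independent. Each has mean one and second moment $e^{4g^2n}\le\sqrt K$. Their average therefore has variance at most $\sqrt K/(K-2)\le1/4$. So on these data the uniform mixture of the $\lambda^{(i)}$ is within total variation distance $1/4$ of $\theta$.

It follows that $\mathbb P_{\lambda^{(i)}}(E)\ge0.55$ for some $i$. Then $R_T(\lambda^{(i)})\ge0.55\,gT/2>\kappa B$. Hence $R^*(\theta,\kappa B)\ge n/20$, which proves the claim. ∎
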